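\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\def\tB{\mathcal{B}}
\def\tD{\mathcal{D}}
\def\tE{\mathcal{E}}
\def\tL{\mathcal{L}}
\def\tS{\mathcal{S}}
\def\tT{\mathcal{T}}
\def\tU{\mathcal{U}}
\def\tY{\mathcal{Y}}
\def\ma{\bm{a}}
\def\mM{\bm{M}}
\def\mP{\bm{P}}
\def\trueT{\Theta_{\mathrm{true}}}
\def\MLET{\hat\Theta_{\mathrm{MLE}}}
\newcommand{\Fnorm}[1]{\lVert #1\rVert_F}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Loss}{Loss}

\title{Learning from Binary Multiway Data:\\
A Short Proof of the Optimal Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

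\begin{document}
\maketitle

\begin{abstract}
We study maximum likelihood estimation of an order-$K$ tensor of CP rank $R$
from one binary observation per entry, and give a short proof of the error
bound of Wang and Li. The data sets on which the estimator fails index the
rows and columns of a single matrix, and comparing the trace of this matrix
with its rank bounds the probability of failure. The proof needs no tensor
spectral or nuclear norm, no Tucker decomposition, no covering argument and no
union bound. Its only probabilistic tool is Hoeffding's inequality for a scalar
sum. It also gives explicit constants, and it lowers the factor $R^{K-1}$ in the
squared error to $R$, the order of the minimax lower bound.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Records of links, clicks and connections often form multiway arrays of zeros
and ones. \citet{WL} describe such an array
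$\tY\in\{0,1\}^{d_1\times\cdots\times d_K}$ by independent Bernoulli entries with
success probabilities $f(\trueT)$, where $f$ is a link function applied
entrywise and $\trueT$ has CP rank $R$ and entries in $[-\alpha,\alpha]$. Their
main theorem (Theorem~1 there) concerns the rank-constrained maximum likelihood
estimator (MLE). It states that, with probability at least
$1-\exp(-C_1\log K\sum_k d_k)$,
\begin{equation}\label{eq:WL}
\frac{\Fnorm{\MLET-\trueT}}{\sqrt{\prod_k d_k}}\le
\min\left(2\alpha,\ \frac{C_2L_\alpha}{\gamma_\alpha}
\sqrt{\frac{R^{K-1}\sum_k d_k}{\prod_k d_k}}\right).
\end{equation}
Here $C_1>0$ is absolute, $C_2$ depends only on $K$, and
$L_\alpha,\gamma_\alpha$ are the constants of the link defined in
\eqref{eq:constants}.

A Taylor expansion reduces \eqref{eq:WL} to bounding the inner product of the
score with the direction of the estimation error. If the direction came from
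an independent data set, Hoeffding's inequality would settle the matter. The
whole difficulty is that the two come from the same data. In this article we
show that a one-line inequality of linear algebra passes from the same data
set to an independent one, at a cost found by counting monomials.

\subsection{Related Work}

We review the existing routes to bounds like \eqref{eq:WL}, and then the sources
of the ideas used here.

\emph{Spectral and nuclear norms.} After the Taylor step, which follows the
matrix case \citep{BJ} and which we keep, Wang and Li use three facts about
tensors. The first is the duality of the spectral and nuclear norms \citep{FL}.
The second bounds the nuclear norm by the Frobenius norm through unfoldings and
the Tucker core \citep{WDFS,JYZ}. The third is the spectral norm bound for random
tensors of \citet{TS}. The first two can be shortened by splitting the error into
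at most $(2R)^{K-1}$ orthogonal rank-one tensors. Even then the factor $R^{K-1}$
remains, and so does the third fact, whose proof takes nets on spheres, a volume
estimate, a multilinear approximation step and a union bound. \citet{DM} bound
the spectral norm without nets, by comparing it with high moments over random
rank-one directions; see also \citet{Bar}. We too take high powers, but we work
with rank $2R$ directly and need no rotational symmetry.

\emph{Discretization of low-rank sets.} One may instead discretize the possible
error directions. Treating them as tensors of low Tucker rank, as in \citet{HWZ},
brings in the $R^K$ parameters of the core. Treating them as tensors of low CP
rank is harder, since the factors of unit-norm tensors cannot be bounded
uniformly. \citet{ZK1} obtain covering numbers from real algebraic geometry.
\citet{ZK2} use the norming sets of \citet{AP}, which rest on Fekete points,
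powers of polynomials and Hilbert functions. Lemma~A.1 of \citet{UCB} bounds
Gaussian suprema over normalized polynomial images by Warren's sign-pattern
theorem and chaining. We share with these algebraic approaches the view of the
CP format as a polynomial map, but we construct no net or norming set.

\emph{Rates linear in the rank.} \citet{ZZ} obtain a minimax rate linear in $R$,
with a different estimator, when the Bernoulli mean tensor itself has low CP
rank. In view of this and of the algebraic results above, we regard the proof as
our contribution and the improved rank dependence as a by-product.

\emph{The trace--rank inequality.} The inequality
$(\tr\mM)^2\le\rank(\mM)\Fnorm{\mM}^2$ is classical. \citet{Alon} applies it to
entrywise powers of a matrix, whose rank he bounds by counting monomials.
\citet{RVR} apply it to a matrix weighted by square roots of probabilities in
their analysis of Thompson sampling for linear bandits. Our proof combines these
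two devices. We do not know of an earlier use of the combination in tensor
estimation.

\subsection{Our Contributions}

First, we prove \eqref{eq:WL} under the original assumptions in about a page.
The Taylor step and the scalar tail bound are common to our proof and the
original one. Everything else, namely the three tensor facts above together with
their proofs, is replaced by one application of Cauchy--Schwarz and one binomial
coefficient.

Second, the same argument gives $R$ in place of $R^{K-1}$, with $C_1=1$ and
$C_2=18\sqrt{\log K}$. To show that the order in $R$ is best possible, we include
a brief proof of the lower bounds of Wang and Li by a standard method. It plays
no part in the proof of \eqref{eq:WL}.

\subsection{Notation and Organization}

Tensors have dimension $d_1\times\cdots\times d_K$ with $K\ge2$; for $K=1$ the
probability attached to \eqref{eq:WL} is zero and nothing is asserted. Entries are
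indexed by $\omega\in[d_1]\times\cdots\times[d_K]$, where $[d]=\{1,\dots,d\}$. We
write $\langle\cdot,\cdot\rangle$ for the entrywise inner product and
$\Fnorm{\cdot}$ for its norm. The rank of a tensor is its CP rank, the least
number of outer products $\ma^{(1)}\otimes\cdots\otimes\ma^{(K)}$ that sum to it.

Section~\ref{sec:model} sets up the model, Section~\ref{sec:results} states the
bounds, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:conclusion}
concludes, and Appendix~\ref{sec:lemmas} records the two textbook inequalities
that we use.

\section{Model}\label{sec:model}

\subsection{Low-rank Bernoulli Model}

For an integer $R\ge1$ and a number $\alpha>0$, let $\tD(R,\alpha)$ be the set of
tensors of rank at most $R$ with entries in $[-\alpha,\alpha]$. The unknown
tensor $\trueT\in\tD(R,\alpha)$ has entries $\theta^*_\omega$, and the entries of
the data $\tY$ are independent with
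\begin{equation}\label{eq:model}
\tY_\omega\sim\mathrm{Bernoulli}\{f(\theta^*_\omega)\}.
\end{equation}
The link $f\colon\mathbb{R}\to(0,1)$ is strictly increasing, log-concave,
continuously differentiable, twice differentiable away from $0$, and symmetric in
the sense that $f(-\theta)=1-f(\theta)$. This covers the links of \citet{WL}.
(They ask that $\dot f$ be symmetric and unimodal, which makes it continuous
because a derivative has no jumps.)

\subsection{Rank-constrained Likelihood-based Estimation}

By the symmetry of $f$, the log-likelihood of a binary tensor $y$ is
\[
\tL_y(\Theta)=\sum_\omega\log f\{(2y_\omega-1)\theta_\omega\}.
\]
The estimator $\MLET$ maximizes $\tL_\tY$ over a compact subset of
$\tD(R,\alpha)$ that contains $\trueT$. We use only the consequence
$\tL_\tY(\MLET)\ge\tL_\tY(\trueT)$.

\section{Statistical Properties}\label{sec:results}

\subsection{Performance Upper Bound}

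Following Wang and Li, put
$\Loss(\hat\Theta,\trueT)=\Fnorm{\hat\Theta-\trueT}/\sqrt{\prod_kd_k}$ and
\begin{equation}\label{eq:constants}
L_\alpha=\sup_{|\theta|\le\alpha}\frac{\dot f(\theta)}{f(\theta)\{1-f(\theta)\}},
\qquad
\gamma_\alpha=\inf_{|\theta|\le\alpha}
\left\{\frac{\dot f^2(\theta)}{f^2(\theta)}-\frac{\ddot f(\theta)}{f(\theta)}\right\}.
\end{equation}
The infimum omits $\theta=0$ if $\ddot f(0)$ does not exist, and we read
$1/\gamma_\alpha$ as $\infty$ if $\gamma_\alpha=0$.

\begin{thm}[Statistical convergence]\label{thm:rate}
Under model \eqref{eq:model}, with probability at least
$1-\exp(-R\log K\sum_kd_k)$, every $\hat\Theta\in\tD(R,\alpha)$ with
$\tL_\tY(\hat\Theta)\ge\tL_\tY(\trueT)$, and in particular $\MLET$, satisfies
\[
\Loss(\hat\Theta,\trueT)\le\min\left(2\alpha,\
\frac{18L_\alpha}{\gamma_\alpha}\sqrt{\frac{R\log K\sum_kd_k}{\prod_kd_k}}\right).
\]
\end{thm}

Since $1\le R\le R^{K-1}$, Theorem~\ref{thm:rate} implies \eqref{eq:WL} with
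$C_1=1$ and $C_2=18\sqrt{\log K}$. It also contains the extension to the whole
likelihood level set in Remark~1 of \citet{WL}. The rank may exceed the
dimensions, and nothing is assumed about the CP factors.

\subsection{Information-theoretical Lower Bound}

Let $\tE$ have independent $N(0,\sigma^2)$ entries, and let $\Phi$ be the standard
normal distribution function. Thresholding $\trueT+\tE$ at zero gives model
\eqref{eq:model} with the probit link $f(\theta)=\Phi(\theta/\sigma)$. The next
statement therefore covers both Theorems~2 and~3 of \citet{WL}.

\begin{thm}[Minimax lower bound]\label{thm:minimax}
Suppose $R\le\min_kd_k$. Every estimator $\hat\Theta$ based on $\trueT+\tE$, and
hence every estimator based on the probit data $\tY$, satisfies
\[
\sup_{\trueT\in\tD(R,\alpha)}\mathbb{P}\left\{\Loss(\hat\Theta,\trueT)\ge
\frac16\min\left(\alpha,\ \sigma\sqrt{\frac{R\max_kd_k}{\prod_kd_k}}\right)\right\}
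\ge\frac1{14}.
\]
\end{thm}

For the probit link with $\alpha\le\sigma$, the ratio $L_\alpha/\gamma_\alpha$ is at
most an absolute constant times $\sigma$. In this regime the two bounds agree up
to a factor of order $\sqrt{K\log K}$, uniformly in the dimensions and in
$R\le\min_kd_k$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:rate}}

\begin{proof}
The bound $2\alpha$ holds entry by entry, so we may assume $\gamma_\alpha>0$. Set
\[
m=2R\sum_kd_k,\qquad p=\Big\lceil3R\log K\sum_kd_k\Big\rceil .
\]
Let $\tB$ be the finite set of binary tensors $y$ for which some
$\Theta_y\in\tD(R,\alpha)$ satisfies
\begin{equation}\label{eq:bad}
\tL_y(\Theta_y)\ge\tL_y(\trueT)\quad\text{and}\quad
\Fnorm{\Theta_y-\trueT}>9L_\alpha\sqrt p/\gamma_\alpha .
\end{equation}
Since $R\log K\sum_kd_k\ge2\log2>1$, we have $p\le4R\log K\sum_kd_k$. It thus
suffices to show $\mathbb{P}(\tY\in\tB)\le K^{-m/2}$, and we may assume that $\tB$
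is not empty.

For each $y\in\tB$ fix one such $\Theta_y$, and let
$\tU_y=(\Theta_y-\trueT)/\Fnorm{\Theta_y-\trueT}$. For any binary tensor $y$, let
$\pi_y=\mathbb{P}(\tY=y)$ and let $\tS_y=\nabla\tL_y(\trueT)$ be the score, whose
entries are
\begin{equation}\label{eq:score}
(\tS_y)_\omega=\frac{\dot f(\theta^*_\omega)}{f(\theta^*_\omega)\{1-f(\theta^*_\omega)\}}
\,\{y_\omega-f(\theta^*_\omega)\}.
\end{equation}
We estimate the trace, the Frobenius norm and the rank of the square matrix $\mM$
with entries
\[
\mM_{yz}=\sqrt{\pi_y\pi_z}\left(\frac{\langle\tS_y,\tU_z\rangle}{L_\alpha\sqrt p}\right)^{p},
\qquad y,z\in\tB .
\]

\emph{Trace.} On $[-\alpha,\alpha]$ the function $(\log f)'$ is continuous, and
$(\log f)''\le-\gamma_\alpha$ away from $0$. Taylor expansion in each entry
therefore gives
\[
0\le\tL_y(\Theta_y)-\tL_y(\trueT)\le
\langle\tS_y,\Theta_y-\trueT\rangle-\frac{\gamma_\alpha}2\Fnorm{\Theta_y-\trueT}^2 .
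\]
By \eqref{eq:bad}, $\langle\tS_y,\tU_y\rangle\ge\frac92L_\alpha\sqrt p$. As
$\frac92>e^{3/2}$, we get $\tr\mM\ge e^{3p/2}\,\mathbb{P}(\tY\in\tB)$.

\emph{Frobenius norm.} By \eqref{eq:score}, the entries of $\tS_\tY$ are independent
and centered, and each lies in an interval of length $L_\alpha$. For each $z$,
the unit-norm tensor $\tU_z$ is not random, so Hoeffding's inequality
(Lemma~\ref{lem:hoeffding}) gives
\[
\Fnorm{\mM}^2\le\sum_{z\in\tB}\pi_z\,
\frac{\mathbb{E}\langle\tS_\tY,\tU_z\rangle^{2p}}{(pL_\alpha^2)^p}\le1 .
\]

\emph{Rank.} Each $\tU_z$ has rank at most $2R$. Hence $\tU_z=\tT(\ma_z)$ for some
$\ma_z\in\mathbb{R}^m$, where
$\tT(\ma)=\sum_{r=1}^{2R}\ma_r^{(1)}\otimes\cdots\otimes\ma_r^{(K)}$ and $\ma$ lists
the coordinates of all the factors. For each $y$, the function
$\ma\mapsto\langle\tS_y,\tT(\ma)\rangle^p$ is a polynomial of degree at most $Kp$.
So every row of $\mM$ lies in the span of the vectors
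$(\sqrt{\pi_z}\,\mu(\ma_z))_{z\in\tB}$, where $\mu$ runs over the monomials of
degree at most $Kp$ in $m$ variables. Counting these and using the binomial
theorem,
\[
\rank\mM\le\binom{Kp+m}{m}\le K^m\Big(1+\frac1K\Big)^{Kp+m}\le(K+1)^me^p .
\]

Now $\tr\mM\le\sqrt{\rank\mM}\,\Fnorm{\mM}$ by Cauchy--Schwarz
(Lemma~\ref{lem:trace}). Together with $K+1\le K^2$ and $e^{-p}\le K^{-3m/2}$, the
three estimates give
\[
\mathbb{P}(\tY\in\tB)\le(K+1)^{m/2}e^{-p}\le K^{-m/2}.\qedhere
\]
\end{proof}

\begin{rmk}
For $K\ge3$ the set $\tD(R,\alpha)$ need not be closed. Theorem~\ref{thm:rate} also
holds for its closure, on which an MLE always exists. Indeed, each $\tU_z$ is then
a limit of tensors of rank at most $2R$, so $\mM$ is a limit of matrices that obey
the rank bound, and it obeys the bound as well.
\end{rmk}

\subsection{Proof of Theorem~\ref{thm:minimax}}

\begin{proof}
We apply the method of \citet{Ass} to block tensors like those of \citet{WL} and
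\citet{ZZ}. Assume $d_1=\max_kd_k$, and put $n=\prod_kd_k$, $q=Rd_1$ and
$\delta=\min(\alpha,\sigma\sqrt{q/n})$. Choose disjoint sets
$J_1,\dots,J_R\subset[d_2]$ of size $\lfloor d_2/R\rfloor$. The $q$ blocks
$\{i\}\times J_r\times[d_3]\times\cdots\times[d_K]$ have a common size $b$, with
$n/2\le qb\le n$. Let $\trueT$ equal $\pm\delta$ on each block, with one independent
fair sign per block, and $0$ elsewhere. Each $J_r$ contributes a rank-one tensor,
so $\trueT\in\tD(R,\alpha)$.

Given $\trueT+\tE$, the most probable sign of a block is the sign of the sum of
the observations in it. Any guess is therefore wrong with probability at least
$\Phi(-\delta\sqrt b/\sigma)\ge\Phi(-1)>1/7$. Guess $+$ when the average of
$\hat\Theta$ over the block is nonnegative and $-$ otherwise, and let $W$ be the
fraction of wrong guesses. Then $1/7\le\mathbb{E}W\le1/14+\mathbb{P}(W\ge1/14)$.
Each wrong guess contributes at least $b\delta^2$ to
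$\Fnorm{\hat\Theta-\trueT}^2$. Hence, with probability at least $1/14$,
\[
\Loss(\hat\Theta,\trueT)^2\ge Wqb\delta^2/n\ge\delta^2/28\ge(\delta/6)^2 .
\]
This probability is an average over the signs, so it is at least $1/14$ for some
fixed choice of them.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

The error bound for binary tensor decomposition follows from three estimates on
one matrix. The curvature of the likelihood makes its trace large, independence
makes its Frobenius norm small, and the number of CP parameters limits its rank.
Tensor structure enters only through the fact that the error directions lie in
the image of a polynomial map of degree $K$ in $m$ variables. The same proof thus
applies to Tucker and tensor-train formats with the corresponding degree and
parameter count. It does not address how to compute a point of the likelihood
level set, nor how to choose $R$ from the data.

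\appendix
\section{Technical Lemmas}\label{sec:lemmas}

\begin{lem}[Trace--rank inequality]\label{lem:trace}
Every real square matrix $\mM$ satisfies $\tr\mM\le\sqrt{\rank\mM}\,\Fnorm{\mM}$.
\end{lem}

\begin{proof}
Let $\mP$ be the orthogonal projection onto the column space of $\mM$. Then
$\tr\mM=\tr(\mP\mM)=\langle\mP,\mM\rangle\le\Fnorm{\mP}\Fnorm{\mM}$, and
$\Fnorm{\mP}^2=\rank\mM$.
\end{proof}

\begin{lem}[Hoeffding's inequality]\label{lem:hoeffding}
Let $X=\sum_\omega u_\omega s_\omega$, where the $u_\omega$ are constants with
$\sum_\omega u_\omega^2=1$ and the $s_\omega$ are independent centered random
variables, each with values in an interval of length $L$. Then
$\mathbb{P}(X^2\ge v)\le2e^{-2v/L^2}$ for $v>0$, and $\mathbb{E}X^{2p}\le(pL^2)^p$
for every integer $p\ge1$.
\end{lem}

\begin{proof}
The tail bound is Theorem~2 of \citet{Hoe}, applied to $X$ and $-X$. Integrating it,
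\[
\mathbb{E}X^{2p}\le\int_0^\infty2pv^{p-1}e^{-2v/L^2}\,dv
=2\,p!\,(L^2/2)^p\le(pL^2)^p.\qedhere
\]
\end{proof}

\end{document}
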